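# Beating 3/2 for Flow-Level Coflow Makespan on $N$ Ports Takes Time $2^{N^{2-o(1)}}$ under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Data centers often carry the traffic of parallel applications over several identical network cores. In the flow-level scheduling problem, each flow is assigned to one of $m$ cores with $N$ input and $N$ output ports, and the objective is to minimize the makespan. Chen and Chen gave polynomial-time algorithms with ratios $3-\frac2m$ and $\frac83-\frac2{3m}$. Ratios below $\frac32$ are NP-hard, but they become attainable when the running time may grow exponentially with $N$. This paper determines the exponent that is needed.

The lower bounds assume the Satisfiability Hypothesis: for no $\delta>0$ can 3-SAT with $n$ clauses be solved in time $2^{O(n^{1-\delta})}$. Under this hypothesis, no algorithm with ratio below $\frac32$ runs in time $2^{O(N^{2-\delta})}\cdot\mathrm{poly}$, even if every flow has size 1 or 2. For networks with $m\le N^\alpha$ cores, where $\alpha\in(0,1]$ is a fixed rational, no algorithm with ratio below $\frac43$ runs in time $2^{O(N^{1+\alpha-\delta})}\cdot\mathrm{poly}$. Both exponents are tight: for every fixed $\epsilon>0$, ratio $1+\epsilon$ is achievable in time $2^{O(N\min\{m,N\}\log^2N)}\cdot\mathrm{poly}$.

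## 1 Introduction

A data-parallel job alternates between computing and exchanging data, and it cannot proceed until the current exchange is complete. The coflow abstraction [8] describes such an exchange as a set of flows with a common completion time. When a data center operates several networks side by side, the scheduler must also choose the network core that carries each flow.

Chen and Chen [7] studied the makespan objective on identical cores. For the flow-level problem, they proposed two list algorithms, with ratios $3-\frac2m$ and $\frac83-\frac2{3m}$. Ferreira *et al.* [12] later obtained the ratio $\frac95$ for an equivalent routing problem, and proved that every ratio below $\frac32$ is NP-hard.

This hardness result does not account for the shape of the input, in which flows usually far outnumber ports. For example, the synthetic experiments in [7] use only ten ports on each side, with up to fifty cores. One may therefore hope to beat $\frac32$ in time polynomial in the number of flows and exponential only in $N$. A core serves one matching of ports at a time, and there are $2^{O(N\log N)}$ matchings, so $2^{O(N\log N)}$ is a natural target. A reduction that spends a port on every clause of a formula cannot exclude this target. This paper excludes it, under the Satisfiability Hypothesis, by encoding $n$ clauses with about $\sqrt n$ ports.

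### 1.1 Our Contributions

Write SH for the Satisfiability Hypothesis (Section 3), and poly for a polynomial in the input length. The results are as follows.

- A 3-CNF formula with $n$ clauses reduces in polynomial time to deciding between makespan 2 and makespan at least 3, with $n^{1/2+o(1)}$ ports and flow sizes 1 and 2. Under SH, no algorithm with ratio below $\frac32$ runs in time $2^{O(N^{2-\delta})}\cdot\mathrm{poly}$ for any $\delta>0$ (Theorem 1). These instances use up to $N^2$ cores.
- For every fixed rational $\alpha\in(0,1]$, a second reduction uses at most $N^\alpha$ cores and flow sizes 1, 2 and 3. Under SH, no algorithm with ratio below $\frac43$ runs on such instances in time $2^{O(N^{1+\alpha-\delta})}\cdot\mathrm{poly}$ (Theorem 2).
- An approximation scheme built from standard techniques matches both exponents (Theorem 3).

Thus, under SH, the optimal exponent of $N$ is 2 for every fixed ratio in $(1,\frac32)$. When $m\le N^\alpha$, it is $1+\alpha$ for every fixed ratio in $(1,\frac43)$. The proof also shows that, under SH, edge-disjoint triangle packing on $N$ vertices has no $2^{O(N^{2-\delta})}$-time algorithm.

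### 1.2 Organization

Section 2 reviews related work, and Section 3 fixes the notation. Section 4 turns a formula into a sparse layered graph. Sections 5 and 6 derive the two lower bounds from this graph. Section 7 gives the approximation scheme, and Section 8 concludes.

## 2 Related Work

Huang *et al.* [16] gave an $O(m)$-approximation for the makespan in heterogeneous parallel networks, and Chen [6] recently obtained a constant ratio. On identical cores, flow-level scheduling is equivalent to minimum-congestion routing of unsplittable flows in a Clos network. The method of Melen and Turner [18] has ratio 2. Ferreira *et al.* [12] improved this to $\frac95$ and proved the $\frac32$ hardness by a reduction from 3-edge-coloring. We know of no earlier lower bound for this problem that excludes a constant ratio in time $2^{O(N\log N)}\cdot\mathrm{poly}$.

Both problems in [7] are cases of vector scheduling in dimension $2N$. Chekuri and Khanna [5] gave an approximation scheme for fixed dimension. Bansal *et al.* [2] gave one whose running time is doubly exponential in the dimension, together with nearly matching conditional lower bounds. Those lower bounds do not apply at the flow level, where each vector has only two nonzero entries.

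The closest lower bound is due to Kowalik and Socała [17]. They reduced 3-SAT to list edge coloring of a simple graph with $O(\sqrt n)$ vertices. In their construction, the lists name individual colors and carry the formula. Identical cores provide no lists, so here the formula must be carried by the traffic alone.

Several earlier ideas enter the proofs.

- Routing is used to give a formula a regular shape, as in Polishchuk and Spielman [19].
- Gluing short cycles along edges is in the spirit of Holyer [15].
- Convexity of the Euclidean norm prevents unwanted cycles, as in Behrend [3] and Ruzsa and Szemerédi [20]. The approximate form used here is close to the construction of Alon, Moitra and Sudakov [1].
- Dell and van Melkebeek [9] used Behrend's construction to pack many separate instances into few vertices. Here a single instance is packed, so the intended interactions between its parts must survive.
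- Section 6 passes through the timetable problem of Even, Itai and Shamir [11].

## 3 Notation and Preliminaries

The network consists of a set $\mathcal M$ of $m$ identical $N\times N$ non-blocking switches. Each flow has an input port, an output port and a positive integer size, and must be assigned to one core. The input lists the flows individually. Their grouping into coflows does not affect the makespan, so every flow constructed below is its own coflow. Idle ports may be added freely.

The *load* of a port on a core is the total size of its flows on that core. The makespan is at least the largest load. With preemption, a schedule attaining the largest load can be computed in polynomial time [14]. Hence the optimal makespan $T^*$ is the minimum, over all assignments, of the largest load.

**Table 1: Notation and Terminology.**

| Symbol | Meaning |
|---|---|
| $m$, $N$ | The number of cores, and the number of ports on each side |
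| $T^*$ | The optimal makespan |
| $\varphi$, $n$ | A 3-CNF formula and its number of clauses |
| $Q$ | The set $\{0,\dots,q-1\}$ |
| $V_\ell$, $E_\ell$ | The vertex layers and edge layers of a layered graph |
| $\chi(v)$ | The tag of vertex $v$ |

The lower bounds use the hypothesis of Stearns and Hunt [21] in the following form.

**Satisfiability Hypothesis (SH).** There is no $\delta>0$ for which satisfiability of 3-CNF formulas with $n$ clauses can be decided in time $2^{O(n^{1-\delta})}$.

All algorithms in this paper are deterministic. SH is weaker than the Exponential Time Hypothesis, whose refutation is reported in [23] and which is not used here.

For $t\in\{3,4\}$, a *$t$-layered graph* has vertex layers $V_0,\dots,V_{t-1}$ and edge sets $E_\ell$ between $V_\ell$ and $V_{\ell+1}$, with indices modulo $t$. A *transversal cycle* has exactly one vertex in each layer. A *full packing* is a family of edge-disjoint transversal cycles that covers $E_1$.

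The *distance* between two points of $Q^r$ is the number of coordinates in which they differ. The symbol $\|\cdot\|$ denotes the Euclidean norm. The following routing fact is classical [4].

**Lemma 1.** *Suppose that some tokens have distinct sources and distinct targets in $Q^r$. One can compute, in time polynomial in $q^r$, a routing with $2r-1$ rounds such that each token changes at most one coordinate per round and the tokens occupy distinct points after each round.*

*Proof.* The case $r=1$ is immediate. For $r>1$, represent each token by an edge from the first $r-1$ coordinates of its source to the first $r-1$ coordinates of its target. This bipartite multigraph has maximum degree at most $q$, so by König's theorem it has a proper edge coloring with color set $Q$.

The first round sets each token's last coordinate to its color. The tokens of each color are then routed inductively on the first $r-1$ coordinates. The final round corrects the last coordinate. ∎

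## 4 Layered Graphs for a Formula

Let $\varphi$ have $n$ clauses, where $n$ is sufficiently large. Set
$$q=\lceil(\log_2n)^{1/3}\rceil,\qquad R=200q^2.$$
Let $r$ be an integer with $q^r\ge4n$ and $r=O(\log_qn)$; later sections specify it. Then $r\ge8$, and
$$2^{O(r)}=n^{o(1)},\qquad (rq)^R=n^{o(1)}.\tag{1}$$

### 4.1 Construction

**Clashes.** Replace each variable that occurs more than once by one copy per occurrence, and join the copies by a cycle of implications [22]. The resulting formula has at most $4n$ clauses, called *main clauses*, and each variable occurs at most three times.

Call each occurrence of a literal a *node*. Two complementary occurrences form a *clash*. A variable causes at most two clashes; give them distinct colors from $\{0,2\}$. A *selection* chooses one node from every clause without choosing both nodes of any clash. The formula is satisfiable if and only if a selection exists.

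**Wires.** Place the main clauses at distinct points of $Q^r$. For each clash $ww'$, create a token that travels from the clause of $w$ to the clause of $w'$. A clause meets at most six clashes. By König's theorem, the tokens therefore split into six groups, each with distinct sources and distinct targets. Route each group by Lemma 1.

Replace a clash $ww'$ of color $c$ by a *wire*. The wire has $2r$ new clauses $\{w_i,w_i'\}$ and the clashes
$$ww_1,\quad w_1'w_2,\quad\dots,\quad w_{2r-1}'w_{2r},\quad w_{2r}'w',$$
colored alternately $c,2-c,\dots,c$. Place the $i$-th new clause at the position of the token after $i-1$ rounds. Every node has the position of its clause.

Selecting $w$ forces $w_1',\dots,w_{2r}'$ and excludes $w'$. If $w$ is not selected, all the nodes $w_i$ may be selected. If $w'$ is not selected, all the nodes $w_i'$ may be selected. Thus the wires preserve the existence of a selection.

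**Layers.** Let $H$ be the graph with one vertex for each node and one *center* for each clause. The clashes are edges of colors 0 and 2. Each center is joined to the nodes of its clause by edges of color 1. No edge has color 3.

For $t\in\{3,4\}$, define a simple $t$-layered graph $G_t$ as follows. Keep only the edges of $H$ with colors $\ell-1$ and $\ell$ modulo $t$. The components that contain a node are called the *pieces* of layer $\ell$, and they form $V_\ell$. Pieces in consecutive layers are adjacent if they share a node. Each piece receives the position of one of its nodes.

### 4.2 Analysis

**Lemma 2.** *The graph $G_t$ has $O(nr)$ edges. Each vertex has at most nine neighbors in each adjacent layer, and adjacent vertices are at distance at most 2. One can compute tags $\chi(v)$, taking $n^{o(1)}$ values, such that distinct vertices at distance at most $R$ have different tags.*

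*Proof.* Every wire clause meets exactly one clash of each color. Hence a piece that uses color 1 consists either of two consecutive wire clauses, or of a main clause and at most three wire clauses at the same position. Any other piece is a single node, a single clash, or a node of a main clause with its two clashes.

Consequently, a piece has at most nine nodes and twelve edges, and any two of its nodes are at distance at most 1. There are $O(nr)$ nodes, so the first assertions follow.

Each point of $Q^r$ holds at most $1+12r$ clauses, and thus $O(r)$ vertices. A ball of radius $R$ has at most $(rq)^R$ points. By (1), greedy coloring gives the tags. ∎

**Lemma 3.** *The graph $G_t$ has a full packing if and only if $\varphi$ is satisfiable.*

*Proof.* For a node $w$, let $Z_w$ be the transversal cycle formed by the pieces that contain $w$.

Every cycle of $H$ contains a whole wire, which has $6r+1>48$ edges. The union of any four pieces is therefore a forest. We use three standard facts about subtrees of a forest [13]:

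- a nonempty intersection of two subtrees is connected;
- three pairwise intersecting subtrees have a common vertex;
- if four subtrees intersect consecutively around a cycle, then two opposite ones intersect.

First, every transversal cycle is some $Z_w$. For $t=3$, its three pieces have a common vertex. For $t=4$, two opposite pieces intersect. They have no color in common, so their intersection is a single vertex. By the second fact, this vertex lies in each of the other two pieces. In both cases the common vertex is a node, because pieces of layer 0 contain no centers.

Second, suppose that $Z_w$ and $Z_{w'}$ share an edge of $E_\ell$. The two ends of this edge are pieces that contain both $w$ and $w'$. The unique path between $w$ and $w'$ in their union lies in both pieces, so all its edges have color $\ell$. Conversely, a path of color $\ell$ between $w$ and $w'$ makes the two cycles share their edge in $E_\ell$.

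Thus the edges of $E_1$ correspond to the clauses. Moreover, $Z_w$ and $Z_{w'}$ are edge-disjoint exactly when $w$ and $w'$ lie in different clauses and do not clash. Full packings therefore correspond to selections. ∎

## 5 Lower Bound for Ratios below 3/2

This section folds $G_t$ onto about $\sqrt n$ vertices without creating new transversal cycles. The vertices then become ports, and each core carries one cycle.

### 5.1 Construction

**Folding.** Let $s=\lceil\frac12\log_q(4n)\rceil$ and $r=2s$. Write the position of a vertex $v$ as $(x_v,a_v)\in Q^s\times Q^s$. For $v\in V_\ell$ with $0\le\ell<t$, define the label
$$\lambda(v)=\bigl(\ell,\ x_v+\ell a_v,\ \|a_v\|^2,\ \chi(v)\bigr).$$
Let $\widehat G_t$ be the simple layered graph obtained by identifying vertices with equal labels. By (1), its number of vertices is at most
$$4\,(4q)^s\,(sq^2+1)\,n^{o(1)}=n^{1/2+o(1)}.\tag{2}$$

**Hubs.** Denote the layers of $\widehat G_4$ by $\widehat V_\ell$ and $\widehat E_\ell$, and let $\mu=|\widehat E_1|$. If some $|\widehat E_\ell|<\mu$, there is no full packing, and the reduction outputs a fixed instance with $T^*=3$.

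Otherwise, form a layered multigraph $G^+$ from $\widehat G_4$. For each $\ell$, add three hubs: $A_\ell$ in layer $\ell-1$, $B_\ell$ in layer $\ell+1$, and $C_\ell$ in layer $\ell+2$. Add the following edges:

- for every $uv\in\widehat E_\ell$ with $u\in\widehat V_\ell$, one edge $uA_\ell$ and one edge $vB_{\ell+1}$;
- $|\widehat E_\ell|-\mu$ parallel edges $A_\ell B_{\ell+1}$;
- $\mu$ parallel edges $A_\ell C_\ell$ and $\mu$ parallel edges $B_\ell C_\ell$.

Each vertex $v$ of $G^+$ now has the same number $g(v)$ of edges to each of its two adjacent layers. For an old vertex, $g(v)$ is its degree in $\widehat G_4$. For the hubs,
$$g(A_\ell)=|\widehat E_\ell|,\qquad g(B_\ell)=|\widehat E_{\ell-1}|,\qquad g(C_\ell)=\mu.$$
In every layer, the values of $g$ sum to
$$m=\mu+\sum_\ell|\widehat E_\ell|.$$

**Flows.** Use $m$ cores. The vertices of $G^+$ in even layers are input ports, and those in odd layers are output ports. Each edge of $G^+$ is a flow of size 1.

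For each layer $\ell$, add a port $P_\ell$ on the same side as that layer. For each vertex $v$ of the layer, add a port $\bar v$ on the opposite side. Create $m-g(v)$ flows of size 2 between $v$ and $\bar v$, and $g(v)$ flows of size 2 between $\bar v$ and $P_\ell$. The flows at each of these ports have total size $2m$.

### 5.2 Analysis

**Lemma 4.** *For $t\in\{3,4\}$, distinct edges of $G_t$ have distinct images in $\widehat G_t$. Every transversal cycle of $\widehat G_t$ is the image of a transversal cycle of $G_t$. Consequently, $\widehat G_t$ has a full packing if and only if $G_t$ has one.*

*Proof.* Suppose that edges $uv$ and $u'v'$ satisfy $\lambda(u)=\lambda(u')$ and $\lambda(v)=\lambda(v')$. For all but at most four indices $p\in\{1,\dots,s\}$, the vertices $u,v$ have the same pair $(x_p,a_p)$, and so do $u',v'$. At such an index, the labels give $x_p+\ell a_p$ for two different values of $\ell$, which determines the pair. Hence $u,u'$ are at distance at most 8, and so are $v,v'$. The tags give $u=u'$ and $v=v'$.

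Now consider a transversal cycle of $\widehat G_t$. Its edges are images of edges $u_\ell v_{\ell+1}\in E_\ell$ with $\lambda(u_\ell)=\lambda(v_\ell)$. It suffices to prove that $u_\ell=v_\ell$ for every $\ell$.

Let $z_\ell$ be the second entry of $\lambda(u_\ell)$. Put $b_\ell=a_{u_\ell}$ and $b=b_{t-1}$. The positions of $u_\ell$ and $v_{\ell+1}$ differ in at most two coordinates, so
$$z_{\ell+1}-z_\ell=b_\ell+e_\ell\quad(\ell<t-1),\qquad z_0-z_{t-1}=-(t-1)b+e_{t-1},$$
where $\|e_\ell\|_1\le6q$. Summing around the cycle gives
$$\Bigl\|\sum_{\ell<t-1}(b_\ell-b)\Bigr\|_1\le24q.\tag{3}$$

The third entries of the labels give $\|b_{\ell+1}\|^2=\|a_{v_{\ell+1}}\|^2$. This number differs from $\|b_\ell\|^2$ by at most $2q^2$. Thus every $\|b_\ell\|^2$ is within $6q^2$ of $\|b\|^2$. Together with (3) and $\|b\|_\infty\le q$, this yields
$$
\begin{aligned}
\sum_{\ell<t-1}\|b_\ell-b\|^2
&=\sum_{\ell<t-1}\bigl(\|b_\ell\|^2-\|b\|^2\bigr)-2\Bigl\langle b,\sum_{\ell<t-1}(b_\ell-b)\Bigr\rangle\\
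&\le18q^2+48q^2=66q^2.
\end{aligned}
$$

The vectors $b_\ell$ are integral, so they all agree outside a set of at most $66q^2$ coordinates. Since $v_\ell$ is adjacent to $u_{\ell-1}$, the vectors $a_{u_\ell}$ and $a_{v_\ell}$ differ in at most $66q^2+2$ coordinates. Wherever they agree, the equality
$$x_{u_\ell}+\ell a_{u_\ell}=x_{v_\ell}+\ell a_{v_\ell}$$
shows that the $x$-vectors agree too. Thus $u_\ell$ and $v_\ell$ are at distance at most $132q^2+4\le R$. They have the same tag, so they are equal. ∎

**Lemma 5.** *If $\widehat G_4$ has a full packing, then $T^*=2$. Otherwise, $T^*\ge3$.*

*Proof.* A full packing has $\mu$ cycles. Extend it by the following transversal cycles of $G^+$:

- $(u,v,B_{\ell+1},A_\ell)$ for each uncovered edge $uv\in\widehat E_\ell$ with $u\in\widehat V_\ell$;
- $(v,B_\ell,C_\ell,A_\ell)$ for each packed cycle and each $\ell$, where $v$ is the vertex of that cycle in layer $\ell$.

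Every edge of $\widehat E_\ell$ at $u\in\widehat V_\ell$, covered or not, accounts for one copy of $uA_\ell$. The same holds for the edges between old vertices and the hubs $B_\ell$. The pair $A_\ell B_{\ell+1}$ is used $|\widehat E_\ell|-\mu$ times, and each of $A_\ell C_\ell$ and $B_\ell C_\ell$ is used $\mu$ times. Hence these $m$ cycles partition the edges of $G^+$.

Give each cycle its own core. A vertex $v$ of layer $\ell$ appears on $g(v)$ cores. Put one flow $\bar vP_\ell$ on each of these cores, and one flow $v\bar v$ on each other core. Every load is then 2.

Conversely, suppose that $T^*<3$. Loads are integers and average 2, so some assignment makes every load exactly 2. Fix a core and a layer $\ell$. The port $P_\ell$ carries exactly one flow, say to $\bar v$. Then $v$ carries no flow of size 2, so it carries two flows of size 1. For every other vertex $u$ of the layer, the port $\bar u$ must carry a flow $u\bar u$, which fills $u$.

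The size-1 flows on this core therefore form a 2-regular multigraph with one vertex in each layer. It is either a transversal cycle or two double edges.

An edge of $\widehat E_1$ has no parallel copy, so its core carries a transversal cycle. The layer-3 vertex of this cycle is an old vertex or $B_2$. Its layer-0 vertex is an old vertex or $A_1$. There are no edges $A_1B_2$. Hence the only neighbor of $B_2$ in layer 0 is $C_2$, and the only neighbor of $A_1$ in layer 3 is $C_1$. Both vertices must therefore be old, and the cycle lies in $\widehat G_4$. These cycles form a full packing. ∎

The number of ports is bounded by a constant times (2), and $m=O(nr)$. Adding idle ports ensures $m\le N^2$. Lemmas 3–5 now give the first theorem.

**Theorem 1.** *A 3-CNF formula with $n$ clauses can be transformed in polynomial time into a flow-level instance with $N\le n^{1/2+o(1)}$, $m\le N^2$ and flow sizes in $\{1,2\}$. If the formula is satisfiable, then $T^*=2$; otherwise, $T^*\ge3$.*

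*Hence, under SH, for every $\delta>0$, no algorithm with approximation ratio below $\frac32$ runs in time $2^{O(N^{2-\delta})}\cdot\mathrm{poly}$.*

Indeed, such an algorithm would decide the formula in time $2^{n^{1-\delta/2+o(1)}}$. The construction has two further consequences.

**Corollary 1.** *Let $\delta>0$.*

1. *Under SH, the maximum number of edge-disjoint triangles in a simple $N$-vertex graph cannot be computed in time $2^{O(N^{2-\delta})}$.*
2. *Unless $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$, no polynomial-time algorithm compresses every flow-level instance into $O(N^{2-\delta})$ bits that determine whether $T^*\le2$.*

*Proof.* Every triangle of $\widehat G_3$ is transversal and contains exactly one edge between layers 1 and 2. The first claim thus follows from Lemmas 3 and 4 and from (2).

A 3-CNF formula on $\nu$ variables has $O(\nu^3)$ distinct clauses. By Theorem 1, the compression would reduce it to $\nu^{3-3\delta/2+o(1)}$ bits. By [9], a polynomial-time compression of 3-SAT to $O(\nu^{3-\epsilon})$ bits, for any $\epsilon>0$, implies $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$. ∎

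## 6 Lower Bound for Networks with Few Cores

With fewer cores, each core must handle many clauses at once. This section uses $G_3$, whose three layers become the cores, the input ports and the output ports.

### 6.1 Construction

Fix a rational $\alpha\in(0,1]$, and set
$$s=\Bigl\lceil\tfrac{\alpha}{1+\alpha}\log_q(4n)\Bigr\rceil,\qquad s'=\Bigl\lceil\tfrac{1-\alpha}{1+\alpha}\log_q(4n)\Bigr\rceil,\qquad r=s'+2s.$$
Write positions as $(y_v,x_v,a_v)\in Q^{s'}\times Q^s\times Q^s$.

Color $Q^s$ greedily so that distinct points at distance at most $R$ have different colors. Append the color of $x_v$ to the tag $\chi(v)$. By (1), there are still $n^{o(1)}$ tags.

**Cores and tasks.** The cores are the distinct pairs $h(w)=(x_w,\chi(w))$ with $w\in V_0$.

Put $z_v=x_v+a_v$ for $v\in V_1$, and $z_v=x_v-a_v$ for $v\in V_2$. Let $\Gamma_v$ be the set of tags of the neighbors of $v$ in $V_0$, so that $|\Gamma_v|\le9$. The *task ports* are the distinct tuples
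$$\pi(v)=\bigl(\ell,\ y_v,\ z_v,\ \|a_v\|^2,\ \chi(v),\ \Gamma_v\bigr),\qquad v\in V_\ell,\ \ell\in\{1,2\}.$$
They are input ports for $\ell=1$ and output ports for $\ell=2$. Each edge $uv\in E_1$ gives a flow of size 3 between $\pi(u)$ and $\pi(v)$, called a *task*.

A core $(x,\gamma)$ is *open* at $\pi(v)$ if
$$\gamma\in\Gamma_v\quad\text{and}\quad\|x-z_v\|^2\le\|a_v\|^2+8q^2.\tag{4}$$
This condition depends only on the core and the tuple $\pi(v)$. The remaining flows, called *auxiliary*, will fill every task port on the cores that are not open there.

**A list of sets.** For $0\le p\le s$, $z\in\{-q,\dots,2q\}^s$, an integer $0\le\sigma\le(s+8)q^2$ and a tag $\gamma$, define
$$X(p,z,\sigma,\gamma)=\bigl\{(x,\gamma)\in\mathcal M:\ \|x-z\|^2\le\sigma,\ \ x_i=z_i\text{ for all }i>p\bigr\}.$$
For $p=0$, this set is empty or a singleton. For $p\ge1$, it is the disjoint union of the sets
$$X\bigl(p-1,\ z^{p\to b},\ \sigma-(b-z_p)^2,\ \gamma\bigr),\qquad b\in Q,\ \ (b-z_p)^2\le\sigma,$$
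where $z^{p\to b}$ is $z$ with coordinate $p$ replaced by $b$. The set of cores open at $\pi(v)$ is the disjoint union of $X(s,z_v,\|a_v\|^2+8q^2,\gamma)$ over $\gamma\in\Gamma_v$.

Let $\mathcal X$ list the $m$ singletons, then the sets $X(p,z,\sigma,\gamma)$ in increasing order of $p$, and finally the open set of each task port. Every entry after the first $m$ is given as a disjoint union, possibly empty, of at most $\max\{q,9\}$ earlier entries.

**Rings and cables.** For each entry $X$, build a *ring* of ports that alternate between input and output. Join consecutive ports alternately by $m-|X|$ flows of size 3 and by $|X|$ flows of size 2.

A *cable* is a group of parallel flows of size 3. Two kinds of cable can be drawn from the ring to a destination port.

- For a *negative cable*, join a ring port to a new port by $|X|$ flows of size 1. Join the new port to the destination by $m-|X|$ flows of size 3.
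- For a *positive cable*, draw a negative cable to a second new port. Join that port to the destination by $|X|$ flows of size 3.

Each cable uses its own ring port, on the side required by its destination. A ring that supplies $c$ cables has $2\max\{c,1\}$ ports, which is enough.

Draw the following cables.

1. One new *root port* receives a positive cable from each of the first $m$ entries.
2. For each later entry $X=Y_1\sqcup\dots\sqcup Y_k$, a new *union port* receives a negative cable from $X$ and a positive cable from each $Y_i$.
3. Each task port receives a negative cable from its open set.

### 6.2 Analysis

**Lemma 6.** *The graph $G_3$ has a full packing if and only if each task can be assigned to a core open at both its ports, with no two tasks sharing both a port and a core.*

*Proof.* We establish three properties.

(a) *If $w\in V_0$ is adjacent to $v$, then $h(w)$ is open at $\pi(v)$.* The vector $x_w-z_v$ agrees with $-a_v$ or with $a_v$ outside two coordinates. In those coordinates, its entries have absolute value at most $2q$. This gives (4).

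(b) *If $uv\in E_1$ and the core $(x,\gamma)$ is open at $\pi(u)$ and $\pi(v)$, then this core is $h(w)$ for a triangle $wuv$.* Let $I$ be the set of at most two indices at which $(x_u,a_u)$ and $(x_v,a_v)$ differ. For $p\notin I$,
$$(x_p-z_{u,p})^2+(x_p-z_{v,p})^2=2(x_p-x_{u,p})^2+a_{u,p}^2+a_{v,p}^2.$$
Adding the two inequalities (4) therefore gives
$$2\sum_{p\notin I}(x_p-x_{u,p})^2\le16q^2+\sum_{p\in I}\bigl(a_{u,p}^2+a_{v,p}^2\bigr)\le20q^2.$$
Thus $x$ and $x_u$ are at distance at most $10q^2+2$.

The tag $\gamma$ belongs to a neighbor of $u$ in $V_0$ and to a neighbor of $v$ in $V_0$. These neighbors are at distance at most 6, so they are the same vertex $w$. The points $x$ and $x_w$ are at distance at most $10q^2+4\le R$, and both have the color recorded in $\gamma$. Hence $x=x_w$.

(c) *An edge $wv$ with $w\in V_0$ is determined by the pair $(h(w),\pi(v))$.* Suppose that the edge $w'v'$ gives the same pair. Then $y_v=y_{v'}$. Since $x_w=x_{w'}$, the vectors $x_v$ and $x_{v'}$ differ in at most four coordinates. Since $z_v=z_{v'}$, the same holds for $a_v$ and $a_{v'}$. The tags give $v=v'$. Then $w$ and $w'$ are at distance at most 4, so $w=w'$.

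Given a full packing, assign the task $uv$ to $h(w)$, where $wuv$ is its triangle. By (a), this core is open at both ports. By (c) and edge-disjointness, no two tasks share a port and a core.

Conversely, given such an assignment, (b) supplies a triangle for each edge of $E_1$. If two of these triangles shared an edge, their tasks would share a port and a core. So the triangles form a full packing. ∎

**Lemma 7.** *The auxiliary flows have an assignment with all loads at most 3. In every such assignment, after a renaming of the cores, each task port has load 0 on its open cores and load 3 on all other cores.*

*Proof.* Consider an assignment with loads at most 3. A ring port meets $m$ flows of size at least 2, so it has exactly one of them on each core. It follows that all size-2 groups in the ring of $X$ occupy the same set $S_X$ of $|X|$ cores.

A ring port has one free unit on each core of $S_X$ and none elsewhere. If it meets $|X|$ flows of size 1, they occupy $S_X$, one per core. Consequently, every negative cable from $X$ occupies exactly $\mathcal M\setminus S_X$, and every positive cable occupies exactly $S_X$.

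The root port forces the sets $S_{\{h\}}$ of the first $m$ entries to be distinct. Rename the cores so that $S_{\{h\}}=\{h\}$. The union port of $X=Y_1\sqcup\dots\sqcup Y_k$ meets exactly $m$ flows of size 3, so it forces
$$S_X=S_{Y_1}\sqcup\dots\sqcup S_{Y_k}.$$
By induction along the list, $S_X=X$ for every entry. The assertion about task ports follows.

For existence, set $S_X=X$ and place all flows as just described. Every load is at most 3. ∎

It remains to count. By (1),
$$m\le q^sn^{o(1)}=n^{\alpha/(1+\alpha)+o(1)}.$$
The numbers of task ports and of entries of $\mathcal X$ are at most
$$q^{s'}(3q+1)^s\,n^{o(1)}=n^{1/(1+\alpha)+o(1)}.$$
The number of cables, and hence the total number of ports, is $O(q)$ times this bound. Adding idle ports until $N\ge m^{1/\alpha}$ preserves the estimate. Lemmas 3, 6 and 7 now give the second theorem.

**Theorem 2.** *Fix a rational $\alpha\in(0,1]$. A 3-CNF formula with $n$ clauses can be transformed in polynomial time into a flow-level instance with $N\le n^{1/(1+\alpha)+o(1)}$, $m\le N^\alpha$ and flow sizes in $\{1,2,3\}$. If the formula is satisfiable, then $T^*=3$; otherwise, $T^*\ge4$.*

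*Hence, under SH, for every $\delta>0$, no algorithm achieves an approximation ratio below $\frac43$ on instances with $m\le N^\alpha$ in time $2^{O(N^{1+\alpha-\delta})}\cdot\mathrm{poly}$.*

## 7 Approximation Scheme for Flow-level Scheduling

This section shows that neither exponent can be increased. It follows the usual grouping and rounding approach to scheduling schemes.

### 7.1 Algorithm

Fix a rational $\epsilon\in(0,1]$; hidden constants may depend on it. Assume that $N\ge2$ and that $m$ is at most the number of flows. Set $\theta=\epsilon/N$ and $U=(1+2\epsilon)(1+\epsilon)^2$.

**Algorithm 1: group-and-round, for an integer trial value $T$.**

1. Divide all sizes by $T$. Reject if a size exceeds 1.
2. For each pair of ports, merge its flows of size less than $\theta$ into groups of size in $[\theta,2\theta)$. Treat each group as one flow. Set aside the remainder, whose total size is less than $\theta$.
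3. Round each size up to the form $\theta(1+\epsilon)^i$, and then up to a multiple of $\epsilon\theta$.
4. Find an assignment of the rounded flows with all loads at most $U$. Reject if none exists.
5. Restore the original flows, put all remainders on core 1, and return the assignment.

### 7.2 Analysis

**Lemma 8.** *Algorithm 1 does not reject when $T\ge T^*$. Any assignment it returns has makespan at most $(1+12\epsilon)T$. It can be implemented in time $2^{O(N\min\{m,N\}\log^2N)}\cdot\mathrm{poly}$.*

*Proof.* Let $T\ge T^*$, and take an optimal assignment. For each pair of ports, hand its groups to the cores in order. Move to the next core once the current one has received at least its original volume of small flows for that pair. This places all groups and adds at most $2\theta$ per pair and core.

A port belongs to $N$ pairs, so the loads are at most $1+2\epsilon$ before rounding and at most $U$ afterwards. Thus the algorithm does not reject. In any run, the remainders add at most $N\theta=\epsilon$ to a load, and $U+\epsilon\le1+12\epsilon$.

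If $m\le N$, perform step 4 by dynamic programming over the flows, recording all $2Nm$ loads. Each load takes $O(N)$ values, so there are $2^{O(Nm\log N)}$ states per flow.

If $m>N$, define the *type* of a flow by its two ports and its rounded size. There are $\tau=O(N^2\log N)$ types. A *configuration* specifies how many flows of each type one core carries, subject to the load bound $U$. Its entries are at most $U/\theta=O(N)$, so all configurations can be listed in time $N^{O(\tau)}$.

Step 4 is then a system of $\tau+1$ equations in nonnegative integers: choose $m$ configurations that together contain exactly the required number of flows of each type. Eisenbrand and Weismantel [10] solve such a system with $k$ equations and coefficients at most $\Delta$ in time $(k\Delta)^{O(k)}$, times a polynomial in the number of variables and the largest right-hand side. Here this is $2^{O(N^2\log^2N)}\cdot\mathrm{poly}$. ∎

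Binary search finds an accepted value $T$ such that $T-1$ is rejected or is zero. By Lemma 8, $T\le T^*$. Replacing $\epsilon$ by $\epsilon/12$ gives the last theorem.

**Theorem 3.** *For every fixed $\epsilon>0$, flow-level scheduling on identical cores has a $(1+\epsilon)$-approximation algorithm with running time $2^{O(N\min\{m,N\}\log^2N)}\cdot\mathrm{poly}$.*

## 8 Conclusion

Under the Satisfiability Hypothesis, this paper determines the exponent of $N$ needed to improve the flow-level guarantees of [7] to a fixed ratio in $(1,\frac32)$. The exponent is 2, so barely beating $\frac32$ requires the same exponent as a full approximation scheme. With at most $N^\alpha$ cores, for rational $\alpha\in(0,1]$, the exponent is $1+\alpha$ for every fixed ratio in $(1,\frac43)$.

Two questions remain open. For networks with $m\le N$, these results do not determine the exponent for ratios in $[\frac43,\frac32)$. They also leave open whether ratio $\frac32$ itself can be achieved in polynomial time.
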